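# The Cost in Samples of Optimal Regret in Top-k Bandits with Full-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In top-$k$ bandits with full-bandit feedback, an agent plays $k$ of $n$ arms in each round and sees only their total reward. Rejwan and Mansour gave one algorithm for sample complexity and another for regret. We show that no algorithm is optimal for both, and we determine how many samples a small regret costs. For Gaussian arms we find, for every instance and up to universal constants, all pairs of sample complexity and regret that are achievable at high confidence. One efficient algorithm with one integer parameter attains them all, and optimal regret can cost a factor $\Theta(k)$ in samples. For Bernoulli arms the cost can be exponential. We construct instances with minimal gap $\Delta$ on which coming within a factor $\alpha$ of the optimal regret takes $(2k^7\Delta)^{-2k+O(\alpha)}$ samples, and we prove that the exponent $2k$ is the largest possible.

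**Keywords:** Combinatorial Bandits, Top-k Bandits, Sample Complexity, Regret Minimization, Lower Bounds, Chebyshev Polynomials

## 1 Introduction

An agent that searches for the best action in a bandit problem spends both rounds and reward. The first cost is its *sample complexity* and the second is its *regret*. In the classical problem with a prescribed confidence, successive elimination is near-optimal for both.

In *top-k combinatorial bandits* an action is a subset of $k$ out of $n$ independent arms. Under *full-bandit feedback* only the total reward of the subset is revealed. Rejwan and Mansour (2020) proposed the CSAR algorithm for this model. With minimal gap $\Delta$ and error probability $\delta$, one variant of CSAR finds the best subset in about $\frac{n}{\Delta^2}\log\frac n\delta$ rounds. A second variant keeps the accepted arms in the subsets it plays, and has regret $O(\frac{nk}{\Delta}\log T)$ over $T$ rounds when all gaps are equal. It is natural to ask whether the variants can be merged, and if not, how long an agent must run to keep its regret near the minimum.

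In this work we answer these questions for Gaussian and for Bernoulli arms.

For Gaussian arms the trade-off is governed by the number $s$ of arms that the agent exchanges per round. Let $\theta_1\ge\dots\ge\theta_n$ be the means and $\Delta_i$ the gaps. Up to universal constants and a common factor $\log\frac1\delta$, the best pairs of sample complexity and regret are

$$\Bigg(\frac ks\sum_i\frac1{\Delta_i^2}+\frac k{\Delta^2},\quad k\sum_i\frac1{\Delta_i}+k(\theta_{k+1-s}-\theta_{k+s})\sum_i\frac1{\Delta_i^2}\Bigg),\qquad 1\le s\le\min\{k,n-k\}.$$

We prove the lower bound for every instance (Theorem 7), and give an algorithm that attains each pair under any subgaussian noise (Theorems 4 and 5). On an example of Rejwan and Mansour, optimal regret takes $\Theta(k)$ times as many rounds as identification alone.

For Bernoulli arms, the distribution of the total determines the multiset of means in the subset. Playing the best subset therefore gives information at no regret, and this can lower the optimal regret by a factor $\Theta(k)$. However, the information may arrive very slowly. Our main result is a family of instances on which any algorithm within a factor $o(k)$ of the optimal regret needs $(2k^7\Delta)^{-(2-o(1))k}$ rounds (Theorem 10). This is sharp in both respects: a factor $O(k)$ takes only polynomially many rounds, and the exponent never exceeds $2k$ (Theorem 11).

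### 1.1 Related Work

**Full-Bandit Feedback.** The closest work is Rejwan and Mansour (2020). Our algorithm keeps their scheme of accepts and rejects, which goes back to Bubeck et al. (2013), and their idea of filling subsets with accepted arms. Du et al. (2021) treat general decision sets and reduce the top-$k$ case to single-arm sampling. For Gaussian linear bandits, the optimal sample complexity (Fiez et al., 2019) and the optimal regret (Lattimore and Szepesvári, 2017) are each given by an optimization problem over all actions. These results treat the two costs separately.

**Regret versus Identification.** With one arm per round, trade-offs were studied by Degenne et al. (2019), Zhong et al. (2023) and Qin and Russo (2024). Yang et al. (2026) show that the exact optimal regret constant requires $\omega(\log\frac1\delta)$ samples. That conflict disappears if constant factors are allowed, whereas ours does not. Brukhim et al. (2025) separate regret from query complexity for specially built reward classes. Xie et al. (2026) trade regret against estimation error in combinatorial bandits.

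**Lower Bounds.** We use the change of measure of Kaufmann et al. (2016). The asymptotic regret of structured bandits is given by the program of Graves and Lai (1997), in which plays of the optimal action are free and unlimited. Theorems 10 and 11 count how many such plays are needed. Wagenmaker and Foster (2023) bound the time needed to *learn* a solution of that program. Our lower bounds hold even for an algorithm that is given the solution.

**Sums of Bernoulli Variables.** Diakonikolas et al. (2016, Proposition 14) show that estimating the individual means from samples of the sum takes exponentially many samples. We take from them the idea of matching moments with Chebyshev polynomials. Our construction must also defeat an adaptive agent that can play other subsets, and must admit a cheap certificate of optimality. For the certificate we use the guess-and-verify scheme of Karnin (2016).

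## 2 Preliminaries

Let $1\le k<n$ and $\kappa=\min\{k,n-k\}$. Arm $i$ has mean $\theta_i$ and 1-subgaussian noise, independent across arms and rounds. Playing a $k$-subset $S$ reveals the sum of its rewards, whose mean is $\mu_S=\sum_{i\in S}\theta_i$. For the analysis we number the arms by decreasing mean. We assume $\theta_k>\theta_{k+1}$ and $\theta_1-\theta_n<1$, so the optimal subset is $S^*=[k]$. An instance is *Gaussian* if $X_i\sim\mathcal N(\theta_i,1)$, and *Bernoulli* if $X_i\sim\mathrm{Ber}(\theta_i)$ with $0<\theta_i<1$.

The gaps are $\Delta_i=\theta_i-\theta_{k+1}$ for $i\le k$ and $\Delta_i=\theta_k-\theta_i$ for $i>k$, and $\Delta=\min_i\Delta_i$. Put $\mathrm{gap}(S)=\mu_{S^*}-\mu_S$. For $i\le k<j$ we have $\max\{\Delta_i,\Delta_j\}\le\theta_i-\theta_j\le\Delta_i+\Delta_j$. Pairing $S^*\setminus S$ with $S\setminus S^*$ gives

$$\frac12\sum_{i\in S\triangle S^*}\Delta_i\le\mathrm{gap}(S)\le\sum_{i\in S\triangle S^*}\Delta_i.\tag{1}$$

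For $s\in[\kappa]$ define

$$G=\sum_i\frac1{\Delta_i},\qquad H=\sum_i\frac1{\Delta_i^2},\qquad D_s=\theta_{k+1-s}-\theta_{k+s},$$

$$M_s=k\Big(\frac Hs+\frac1{\Delta^2}\Big),\qquad R_s=k(G+HD_s).$$

An algorithm is $(0,\delta)$-PAC for a class of instances if, on each of them, it returns the optimal subset with probability at least $1-\delta$. The regret of a run is the sum of $\mathrm{gap}(S)$ over the rounds played.

**Definition.** An algorithm *achieves* $(M,R)$ on an instance if, with probability at least $\frac12$, it returns $S^*$ within $M$ rounds and with regret at most $R$.

We assume $\delta\le\frac18$. By Markov's inequality, a PAC algorithm with expected costs $(M,R)$ achieves $(6M,6R)$, so our lower bounds also apply to expectations. Write

$$L=\log\frac1{4\delta},\qquad \Lambda=\log\Big(\frac n\delta\log_2\frac{10}\Delta\Big).$$

We speak of *high confidence* when $1/\delta\ge n\log_2(10/\Delta)$, in which case $\Lambda\le6L$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, while $C_k$ and $C_{n,k}$ depend only on their subscripts.

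### 2.1 Change of Measure

Let $KL_S(\theta,\theta')$ be the divergence between the laws of the total reward of $S$ under $\theta$ and under $\theta'$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Consider either the Gaussian or the Bernoulli class. If a $(0,\delta)$-PAC algorithm achieves $(M,R)$ on $\theta$, then there are weights $w_S\ge0$ such that*

$$\sum_Sw_S\le M,\qquad\sum_Sw_S\,\mathrm{gap}(S)\le R,\qquad\sum_Sw_S\,KL_S(\theta,\theta')\ge\frac L2.$$

*The last inequality holds for every mean vector $\theta'$ of the class, ties allowed, under which $S^*$ is not the unique optimal subset.*

### 2.2 Chebyshev Polynomials

Let $r$ be a sum of independent Bernoulli variables with means $p_1,\dots,p_m$, and let $e_j$ be the elementary symmetric polynomials of these means. Then

$$\mathbb E[z^r]=\prod_i\big(1+p_i(z-1)\big)=\sum_je_j(z-1)^j,\qquad\text{so}\qquad e_j=\mathbb E\binom rj.\tag{2}$$

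We will need to move $2h$ means while changing only $e_{2h}$. The Chebyshev polynomial $T_h$ satisfies $T_h(\cos\phi)=\cos h\phi$ and has leading coefficient $2^{h-1}$. Let $\phi_l=\frac{(2l-1)\pi}{2h}$. For $0\le\gamma<\frac\pi{2h}$,

$$\prod_{l=1}^h\big(y-\cos(\phi_l+\gamma)\big)\big(y-\cos(\phi_l-\gamma)\big)=4^{1-h}\big(T_h(y)^2-\sin^2h\gamma\big).\tag{3}$$

Indeed, for $\gamma>0$ both sides are monic of degree $2h$ with the same $2h$ distinct roots, and the case $\gamma=0$ follows by continuity. Only the constant term depends on $\gamma$.

## 3 Successive Accepts and Rejects with Swaps

We first give an estimation procedure in which any number of slots can be assigned to the undecided arms. We then use it in the main algorithm and bound both costs. This section assumes only subgaussian noise.

### 3.1 Estimation Algorithm

The procedure receives a set $\mathcal N$ of $m$ arms, a number $1\le q\le\min\{k,m-1\}$, and a set $\mathcal F$ of $k-q$ other arms. Each subset it plays consists of $\mathcal F$ and $q$ arms of $\mathcal N$. It estimates the means only up to a common shift, so the arms of $\mathcal F$ never need to be estimated.

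> **Algorithm 1: EST$(\mathcal N,\mathcal F,q,\epsilon,\delta)$**
>
> 1. Set $u=\min\{q,m-q\}$ and $b=\lceil10k\epsilon^{-2}\log(2n/\delta)\rceil$.
> 2. Repeat $b$ times:
>    - Place $\mathcal N$ on a cycle in uniformly random order. Cover the cycle by $\lceil m/u\rceil$ consecutive arcs of length $u$.
>    - If $q=u$, play $\mathcal F\cup U$ for each arc $U$ and record the reward. Otherwise play $\mathcal F\cup(\mathcal N\setminus U)$ and record minus the reward.
>    - Let $Z_i$ be the value recorded for the first arc that contains $i$.
> 3. Return $\hat\theta_i=\frac{m-1}{m-u}\bar Z_i$, where $\bar Z_i$ is the average over the repetitions.

**Lemma 2.** *For $\epsilon\le1$, EST uses $O\big(\frac{km}{u\epsilon^2}\log\frac n\delta\big)$ rounds. There is a number $c$ such that, with probability at least $1-\delta$, $|\hat\theta_i-\theta_i-c|\le\epsilon$ for all $i\in\mathcal N$.*

*Proof.* The number of rounds is $b\lceil m/u\rceil$. The other arms in the arc of $i$ are a uniform sample of size $u-1$, without replacement, from $\mathcal N\setminus\{i\}$. Hence, for numbers $c_0,c_1$ that do not depend on $i$,

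$$\mathbb E[Z_i]=c_0+\theta_i+\frac{u-1}{m-1}(\mu_{\mathcal N}-\theta_i)=\frac{m-u}{m-1}\theta_i+c_1.$$

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). The means lie in an interval of length 1, so the sampling contributes variance proxy $(u-1)/4\le k/4$. Given the order, the noise contributes $k$.

Since $\frac{m-1}{m-u}\le2$, the estimate $\hat\theta_i$ is subgaussian with variance proxy $5k/b$. It deviates from its mean by more than $\epsilon$ with probability at most $2e^{-b\epsilon^2/(10k)}\le\delta/n$. A union bound finishes the proof. ∎

### 3.2 Main Algorithm

The algorithm has a parameter $s\in[\kappa]$. If $k'$ optimal arms remain to be found, it would be cheapest to give the undecided arms $k'$ slots. The algorithm changes this number just enough to have $s$ undecided arms inside the subset and $s$ outside, when there are that many. To make room it drops the arms accepted last, and to fill vacancies it recalls the arms rejected last.

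> **Algorithm 2: Swap-SAR$(s,\delta)$**
>
> Start with $\mathcal N=[n]$ and $\mathcal A=\emptyset$. For $t=1,2,\dots$:
>
> 1. Let $m=|\mathcal N|$ and $k'=k-|\mathcal A|$. If $k'=0$ return $\mathcal A$. If $k'=m$ return $\mathcal A\cup\mathcal N$.
> 2. Let $s'=\min\{s,\lfloor m/2\rfloor\}$, and let $q$ be the point of $[s',m-s']$ nearest to $k'$.
> 3. List the accepted arms from earliest to latest, followed by the rejected arms from latest to earliest. Let $\mathcal F$ be the first $k-q$ arms of the list.
> 4. With $\epsilon_t=2^{-t}$, compute $\hat\theta=\mathrm{EST}(\mathcal N,\mathcal F,q,\epsilon_t,\delta/(2t^2))$. Let $\hat\theta_{(j)}$ be the $j$th largest estimate.
> 5. Accept $i$ if $\hat\theta_i-\hat\theta_{(k'+1)}>3\epsilon_t$. Reject $i$ if $\hat\theta_{(k')}-\hat\theta_i>3\epsilon_t$. Remove these arms from $\mathcal N$, and add the accepted ones to $\mathcal A$.

Step 5 accepts at most $k'$ arms and rejects at most $m-k'$, so $0\le k'\le m$ always holds. Step 3 is possible because $q\le\max\{k',s'\}\le k$ and $k-q\le\max\{|\mathcal A|,k+s'-m\}\le n-m$.

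**Lemma 3.** *With probability at least $1-\delta$, the following hold in every phase $t$:*

1. *every accepted arm is optimal and every rejected arm is sub-optimal;*
2. *every arm that is undecided at the start of the phase has $\Delta_i\le10\epsilon_t$;*
3. *every arm that is decided in the phase has $\Delta_i>\epsilon_t$.*

*In particular there are at most $\log_2(10/\Delta)$ phases, and Swap-SAR is $(0,\delta)$-PAC.*

The proof is in Appendix A.2. The next two theorems hold simultaneously on this event.

### 3.3 Sample Complexity

**Theorem 4.** *On the event of Lemma 3, Swap-SAR$(s,\delta)$ uses $O(M_s\Lambda)$ rounds.*

*Proof.* Let $m_t$ and $u_t$ be the values of $m$ and $u$ in phase $t$. By part 2 of Lemma 3, summing a geometric series for each arm gives

$$\sum_t\frac{m_t}{\epsilon_t^2}=O(H),\qquad\sum_t\frac{m_t}{\epsilon_t}=O(G),\qquad\sum_t\frac1{\epsilon_t^2}=O\Big(\frac1{\Delta^2}\Big).\tag{4}$$

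Since $u_t\ge s'$, we have $m_t/u_t\le m_t/s+3$. By Lemma 2, phase $t$ takes $O\big(k\Lambda(m_t/s+3)\epsilon_t^{-2}\big)$ rounds. Now apply (4). ∎

### 3.4 Regret

**Theorem 5.** *On the event of Lemma 3, the regret of Swap-SAR$(s,\delta)$ is $O(R_s\Lambda)$.*

Since $HD_1=H\Delta\le G$, the choice $s=1$ gives regret $O(kG\Lambda)$. To prove the theorem we first bound the cost of one round.

**Lemma 6.** *On the event of Lemma 3, every subset $S$ played in phase $t$ has $\mathrm{gap}(S)\le u_t(20\epsilon_t+10D_s)$.*

*Proof.* We use the upper bound in (1). The sets $S$ and $S^*$ contain $q$ and $k'$ undecided arms respectively. So $S\triangle S^*$ contains at most $\min\{q+k',2m-q-k'\}$ undecided arms. This is at most $2u_t$ in each of the three possible cases $q=k'$, $q=s'>k'$ and $q=m-s'<k'$. These arms contribute at most $20u_t\epsilon_t$.

The set $S\triangle S^*$ also contains $|q-k'|\le u_t$ decided arms. Let $i$ be one of them, decided in phase $t'$. It suffices to find an arm $j$ with $\Delta_j\le D_s$ that was decided no later than phase $t'$. Lemma 3 then gives $\Delta_i\le10\epsilon_{t'}<10\Delta_j\le10D_s$.

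- If $q>k'$, then $i$ is among the last $q-k'$ accepted arms. At most $q-1\le s-1$ optimal arms are undecided or listed after $i$. Hence one of the $s$ arms $k+1-s,\dots,k$ serves as $j$.
- If $q<k'$, then $i$ is among the first $k'-q$ rejected arms in the list. At most $m-q-1\le s-1$ sub-optimal arms are undecided or listed before $i$. Hence one of the $s$ arms $k+1,\dots,k+s$ serves as $j$. ∎

By Lemmas 2 and 6, phase $t$ has regret $O\big(k\Lambda m_t(\epsilon_t^{-1}+D_s\epsilon_t^{-2})\big)$. Summing with (4) proves Theorem 5.

The table compares these bounds with those stated for CSAR, without logarithmic factors.

| Algorithm | Sample complexity | Regret |
|---|---|---|
| CSAR, first variant | $n/\Delta^2$ | $k\sum_{i>k}\frac{\theta_1-\theta_i}{\Delta_i^2}$ |
| CSAR, second variant | – | $k\sum_{i\le k}\frac{\theta_i-\theta_{k+i}}{\Delta^2}+k\sum_{i>k}\frac1{\Delta_i}$ |
| Swap-SAR, $s=1$ | $kH$ | $kG$ |
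| Swap-SAR, any $s$ | $kH/s+k/\Delta^2$ | $kG+kHD_s$ |

## 4 Lower Bound for Gaussian Arms

We now show that, up to constants, no algorithm beats every choice of $s$, even on a single instance.

**Theorem 7.** *Suppose an algorithm is $(0,\delta)$-PAC for Gaussian instances and achieves $(M,R)$ on $\theta$. Then*

$$(s-1)M+\frac R{D_s}\ge\frac{kHL}2\qquad\text{for every }s\in[\kappa].\tag{5}$$

*Moreover, there is an $s\in[\kappa]$ with $M\ge M_sL/8$ and $R\ge R_sL/8$. At high confidence, Swap-SAR with this $s$ achieves $(O(M),O(R))$.*

*Proof.* Take the weights of Lemma 1, and let $x_i=\sum_{S:\,i\in S\triangle S^*}w_S$. For each arm $i$ we define an alternative.

- If $i>k$, raise $\theta_i$ by $\Delta_i$.
- If $i\le k$, lower $\theta_i$ by $\Delta_i$ and then raise all $n$ means by $\Delta_i/k$.

In both cases $S^*$ is no longer the unique optimum, and the range of the means does not grow. The mean $\mu_S$ changes by $\Delta_i$ if $i\in S\triangle S^*$, and is unchanged otherwise. Every total has variance $k$, so Lemma 1 gives

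$$x_i\ge kL/\Delta_i^2\qquad\text{for all }i.$$

It follows that $M\ge x_k\ge kL/\Delta^2$ and, by (1), that $R\ge kGL/2$.

Let $d(S)=|S\setminus S^*|$. Then

$$\sum_Sw_Sd(S)=\frac12\sum_ix_i\ge\frac{kHL}2.\tag{6}$$

The cheapest exchange of $d$ arms replaces the $d$ worst optimal arms by the $d$ best sub-optimal ones. As $D_1\le D_2\le\cdots$, we get

$$\mathrm{gap}(S)\ge D_1+\dots+D_{d(S)}\ge(d(S)-s+1)D_s.$$

Multiplying by $w_S$ and using (6) proves (5).

Finally, let $s\in[\kappa]$ be the largest value with $(s-1)M\le kHL/4$. By (5), $R\ge kHD_sL/4$. Also $sM\ge kHL/4$. This holds by maximality if $s<\kappa$, and by (6) and $d(S)\le\kappa$ if $s=\kappa$. Averaging with the earlier bounds on $M$ and $R$ gives $M\ge M_sL/8$ and $R\ge R_sL/8$. The last assertion follows from Theorems 4 and 5. ∎

We apply the theorem to the example that Rejwan and Mansour use to motivate their second variant.

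**Corollary 8.** *Let $k\ge2$, $n\ge2k$ and $\Delta<\frac12$. On the Gaussian instance with $\theta_1=\dots=\theta_{k-1}=\frac12$, $\theta_k=0$ and $\theta_{k+1}=\dots=\theta_n=-\Delta$, every pair achieved by a $(0,\delta)$-PAC algorithm satisfies*

$$M+2R\ge\frac{nk}{4\Delta^2}L.$$

*Proof.* Use (5) with $s=2$, $D_2\ge\frac12$ and $H\ge n/(2\Delta^2)$. ∎

On this instance, $M=O(\frac n{\Delta^2}\Lambda)$ and $R=O(\frac{nk}\Delta\Lambda)$ are each achievable. For large $k$, small $\Delta$ and high confidence, insisting on the first loses a factor $\Omega(1/\Delta)$ in regret. Insisting on the second loses a factor $\Omega(k)$ in samples. The latter loss is the largest possible, since $M_1\le\kappa M_\kappa$.

**Remark 1.** Theorem 3 in the arXiv version of Rejwan and Mansour (2020) states a sample complexity of $H$ times logarithmic factors. Theorem 7 shows that a term $k/\Delta^2$ must be added. This term matters when far fewer than $k$ arms remain undecided in the last phases. It does not affect their bound in terms of $n/\Delta^2$.

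## 5 Lower Bound for Bernoulli Arms

The alternative used above for an optimal arm preserves the mean of $S^*$. For Bernoulli arms it does not preserve the whole distribution, so only the part of the bound that comes from sub-optimal arms carries over. Let $G_-=\sum_{j>k}1/\Delta_j$. In this section PAC refers to the Bernoulli class, and the proofs are in Appendices A.3–A.7.

**Lemma 9.** *If all means lie in $[\frac14,\frac34]$, every pair achieved by a $(0,\delta)$-PAC algorithm has $R\ge kG_-L/32$.*

Note that $G\le(k+1)G_-$. So at high confidence, Swap-SAR with $s=1$ is within a factor $O(k)$ of the least achievable regret, and it uses $O(\frac{nk}{\Delta^2}L)$ rounds. Our main result shows that improving this factor can take exponentially long.

**Theorem 10.** *Let $n>k\ge8$ and $0<\Delta\le\min\{k^{-8},1/n\}$. Let $2\le h\le k/2$ be an integer, and put $g=k-2h+2$. There is a Bernoulli instance, with means in $[\frac14,\frac34]$ and minimal gap $\Delta$, on which the following hold for every $\delta\le\frac18$.*

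*(a) Some $(0,\delta)$-PAC algorithm achieves*

$$M=C_k\Delta^{-4h}\log\frac n\delta,\qquad R=O\Big(\frac k\Delta\log\frac n\delta\Big).$$

*(b) If a $(0,\delta)$-PAC algorithm achieves $(M,R)$ with $R\le\frac{gk}{3600\Delta}L$, then*

$$M\ge\tfrac14\,(2k^7\Delta)^{-4h}L.$$

By (a) and Lemma 9, the least regret on this instance is $\Theta(\frac k\Delta L)$ at high confidence. Let $1\le\alpha\le ck$ for a small universal $c$, and choose $g$ to be about a large constant times $\alpha$. Since $4h=2k-2g+4$, coming within a factor $\alpha$ of the least regret takes

$$\tfrac14\,(2k^7\Delta)^{-2k+O(\alpha)}L$$

rounds, and (a) matches the exponent of $\Delta$ exactly. For example, take $n=2k$, $\Delta=k^{-8}$ and $h=\lfloor k/4\rfloor$. The best subset can be identified in $\mathrm{poly}(k)\,L$ rounds, but regret within $o(k)$ of the optimum takes $k^{\Omega(k)}L$ rounds.

The instance has $g$ optimal arms of mean $\frac12$ and one rival of mean $\frac12-\Delta$. The other optimal arms sit in pairs at Chebyshev nodes above $\frac12$. Because there are only $h$ distinct optimal means, the first $2h$ moments of the total of $S^*$ certify that no optimal arm lies below $\frac12$. By (3), the first $2h-1$ moments do not. The agent must therefore either test the $g$ arms by removing them, or wait until it can measure moment number $2h$.

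The next theorem shows that no instance forces an exponent above $2k$.

**Theorem 11.** *Fix a Bernoulli instance $\theta$ with means in $[\frac14,\frac34]$. For all sufficiently small $\delta$, if some $(0,\delta)$-PAC algorithm achieves $(M,R)$ on $\theta$, then some $(0,\delta)$-PAC algorithm achieves $(C_{n,k}\Delta^{-2k}L,\;49R)$ on $\theta$.*

**Remark 2.** The algorithms in Theorems 10(a) and 11 are correct on all Bernoulli instances, but they use $\theta$ as a guess to be verified. The lower bound in Theorem 10(b) applies to such algorithms too. In Theorem 10(a) the guess can be learned at cost $o(L)$ as $\delta\to0$ (Remark 3).

The same instance has a consequence for a fixed horizon $T$. Call a policy *safe* if its expected regret over $T$ rounds is at most $T^{3/4}$ on every Bernoulli instance.

**Corollary 12.** *Take the instance of Theorem 10 with $h=\lfloor k/4\rfloor$. For all sufficiently large $T$, some safe policy has expected regret $O(\frac k\Delta\log T)$ on it. However, for $(8e/\Delta)^8\le T\le(2k^7\Delta)^{-4h}$, every safe policy has expected regret $\Omega(\frac{k^2}\Delta\log T)$ on it.*

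## 6 Discussion and Conclusions

We showed that sample complexity and regret cannot be optimized together in top-$k$ bandits with full-bandit feedback. For Gaussian arms the best pairs are $(M_s,R_s)$, and optimal regret costs at most a factor $O(k)$ in samples. For Bernoulli arms, polynomially many samples guarantee only a factor $\Theta(k)$ of the optimal regret. A constant factor costs $\Delta^{-2k+O(1)}$ samples in the worst case, up to factors depending on $n$ and $k$.

We did not optimize the constants, and the separation in Theorem 10 needs $k$ above a universal constant. The upper and lower bounds match only for small $\delta$. It remains open to find the exact logarithmic factors at constant confidence, and to find an efficient algorithm that attains Theorem 11 without a guess.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
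- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- S. Bubeck, T. Wang and N. Viswanathan. Multiple identifications in multi-armed bandits. *ICML*, 2013.
- R. Degenne, T. Nedelec, C. Calauzènes and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019.
- I. Diakonikolas, D. Kane and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016. arXiv:1511.04066.
- Y. Du, Y. Kuroki and W. Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI*, 2021.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
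- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Ostrowski. *Solution of Equations and Systems of Equations*. Academic Press, 1960.
- C. Qin and D. Russo. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. Preprint, 2024.
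- I. Rejwan and Y. Mansour. Top-k combinatorial bandits with full-bandit feedback. *ALT*, 2020. arXiv:1905.12624.
- A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
- H. Xie, J. Cao and K. Xu. Adaptive combinatorial experimental design: Pareto optimality for decision-making and inference. arXiv:2602.24231, 2026.
- J. Yang, V. Tan and T. Jin. Best arm identification with minimal regret. *JMLR*, 2026.
- Z. Zhong, W. C. Cheung and V. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *TMLR*, 2023.

## Appendix A. Proofs

### A.1 Proof of Lemma 1 (Change of Measure)

Abort the algorithm just before any round that would bring the number of rounds above $M$ or the sum of gaps above $R$. The gaps in this rule are computed from the fixed vector $\theta$, whatever the true instance. Let $w_S$ be the expected number of plays of $S$ by the modified algorithm under $\theta$. The first two inequalities are then immediate.

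Let $\theta'$ be an instance with a different optimal subset. The modified algorithm returns $S^*$ with probability $p\ge\frac12$ under $\theta$, and with probability $p'\le\delta$ under $\theta'$. By the chain rule and data processing,

$$\sum_Sw_SKL_S(\theta,\theta')\ge KL(\mathrm{Ber}(p),\mathrm{Ber}(p'))\ge p\log\frac1{p'}-\log2\ge\frac L2.$$

Every $\theta'$ in the statement is a limit of such instances, and the left side is continuous in $\theta'$. ∎

### A.2 Proof of Lemma 3 (PAC)

All calls to EST are accurate except with probability $\sum_t\delta/(2t^2)\le\delta$. Assume they are, and argue by induction on $t$. Part 2 holds for $t=1$ because $\Delta_i<1$.

The earlier decisions are correct, so $\mathcal N$ contains exactly $k'$ optimal arms. Let $\theta^+\ge\theta_k$ be their least mean, and let $\theta^-\le\theta_{k+1}$ be the largest mean among the other arms of $\mathcal N$. Then $\hat\theta_{(k')}$ and $\hat\theta_{(k'+1)}$ are within $\epsilon_t$ of $\theta^++c$ and $\theta^-+c$ respectively. Thus an accepted arm has $\theta_i-\theta^->\epsilon_t$, and a rejected arm has $\theta^+-\theta_i>\epsilon_t$. This proves part 1.

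If arms $k$ and $k+1$ are both in $\mathcal N$, these differences equal $\Delta_i$, which proves part 3. Otherwise one of the two was decided in an earlier phase $t'$, and by induction $\Delta_i\ge\Delta>\epsilon_{t'}>\epsilon_t$.

An optimal arm that is not accepted has $\Delta_i\le\theta_i-\theta^-\le5\epsilon_t=10\epsilon_{t+1}$. Likewise, a sub-optimal arm that is not rejected has $\Delta_i\le\theta^+-\theta_i\le10\epsilon_{t+1}$. This proves part 2 for the next phase. ∎

### A.3 Proof of Lemma 9 (Sub-optimal Bernoulli Arms)

We start with two divergence bounds, which are also used later. The first is a variant of Lemma 4 of Audibert et al. (2014).

**Claim A.1.** *Let $Y$ be a sum of $m$ independent Bernoulli variables. If their means and $p,p'$ lie in $[\frac14,\frac34]$, then*

$$KL\big(Y+\mathrm{Ber}(p),\,Y+\mathrm{Ber}(p')\big)\le\frac{16(p-p')^2}{m+1}.$$

*Proof.* First let $Y\sim\mathrm{Bin}(J,\frac12)$, with mass function $f$, and let $\pi$ be the mass function of $\mathrm{Bin}(J+1,\frac12)$. At the point $j$ the two laws differ by

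$$(p-p')(f_{j-1}-f_j)=2(p-p')\,\pi_j\,\frac{2j-J-1}{J+1},$$

and the second law is at least $\pi_j/2$. Since $\sum_j\pi_j(2j-J-1)^2=J+1$, we get $KL\le\chi^2\le8(p-p')^2/(J+1)$.

In general, a summand with mean $p_i$ is an equal mixture of a fair coin and $\mathrm{Ber}(2p_i-\frac12)$. Condition on which summands are fair coins and on the values of the others. The number of fair coins is $J\sim\mathrm{Bin}(m,\frac12)$. The claim follows from joint convexity of $KL$ and $\mathbb E\frac1{J+1}\le\frac2{m+1}$. ∎

**Claim A.2.** *Let $P,P',P''$ be positive distributions on a finite set with $|P'/P''-1|\le\eta$ everywhere. Then $KL(P,P'')\le2KL(P,P')+\eta^2$.*

*Proof.* By Jensen's inequality,

$$KL(P,P'')-2KL(P,P')=\mathbb E_P\log\frac{(P')^2}{PP''}\le\log\big(1+\chi^2(P',P'')\big)\le\eta^2.\qquad∎$$

To prove Lemma 9, fix $j>k$ and raise $\theta_j$ to $\theta_k$. Lemma 1 and Claim A.1 give $\sum_{S\ni j}w_S\ge kL/(32\Delta_j^2)$. Multiply by $\Delta_j$, sum over $j$, and use $\mathrm{gap}(S)\ge\sum_{j\in S\setminus S^*}\Delta_j$. ∎

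### A.4 Proof of Theorem 10(b) (Lower Bound)

#### The instance

Let $\phi_l$ be as in (3), and put

$$\gamma=k^{-6},\qquad W=\frac{\Delta}{\sin(\phi_1-\gamma/2)\sin(\gamma/2)},\qquad v(\phi)=\frac12+W(\cos\phi_1-\cos\phi).$$

Then $v(\phi_1)=\frac12$ and $v(\phi_1-\gamma)=\frac12-2\Delta$. The instance $\theta$ consists of:

- two *high arms* of mean $v(\phi_l)$ for each $l=2,\dots,h$;
- $g$ *low arms* of mean $\frac12$;
- arm $k+1$, of mean $\frac12-\Delta$;
- $n-k-1$ arms of mean $\frac14$.

The high and low arms together form $S^*$.

We have $\phi_1-\gamma/2\ge1.5/h$, and $0.9x\le\sin x\le x$ on $[0,\frac\pi4]$. Hence

$$h\Delta\le W\gamma\le2h\Delta\le k\Delta.\tag{7}$$

In particular $W\le k^7\Delta\le\frac18$, so $v\le\frac34$. Consecutive optimal means differ by

$$v(\phi_{l+1})-v(\phi_l)=2W\sin\frac{l\pi}h\,\sin\frac\pi{2h}\ge\frac{4W}{h^2}\ge8k^5\Delta.\tag{8}$$

#### The alternatives

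Choose a family $\mathcal I$ of $\lfloor g/2\rfloor\ge g/3$ disjoint pairs of low arms. For $I\in\mathcal I$ define $\theta^I$ as follows. The two arms of $I$ get the means $v(\phi_1\pm\gamma)$. For each $l\ge2$, the two arms of mean $v(\phi_l)$ get the means $v(\phi_l\pm\gamma)$. All other arms are unchanged.

All means remain in $[\frac14,\frac34]$. One arm of $I$ now has mean $\frac12-2\Delta$, and the other arms of $S^*$ have means at least $\frac12$. So $\theta^I$ has a unique optimal subset, which is better than $S^*$ by $\Delta$.

Let $a$ and $a'$ be the displacements of the two arms in pair number $l$. By (7),

$$|a|,|a'|\le W\gamma\le k\Delta,\qquad|a+a'|=2W|\cos\phi_l|(1-\cos\gamma)\le W\gamma^2\le k^{-5}\Delta.\tag{9}$$

In particular, each arm of $I$ moves by at most $3\Delta$.

**Claim A.3.** *Let $\beta=(2k^7\Delta)^{-4h}$ and $\varepsilon=1/\beta$. Every $k$-subset $S$ satisfies*

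$$\frac1{|\mathcal I|}\sum_{I\in\mathcal I}KL_S(\theta,\theta^I)\le\varepsilon+\frac{900\Delta}{gk}\,\mathrm{gap}(S).$$

*Proof.* We bound $KL_S(\theta,\theta^I)$ in three cases.

*Case 1: $S$ contains $I$ and all high arms.* Substitute $x=\frac12+W(\cos\phi_1-y)$ in (3). The monic polynomial whose roots are the $2h$ affected means changes only in its constant term, by an amount $\rho$ with $|\rho|\le4^{1-h}W^{2h}$.

By (2), the generating function of the sum of these arms changes by $\rho(z-1)^{2h}$. The probability that this sum equals $j$ therefore changes by $|\rho|\binom{2h}j$ in absolute value. That probability is at least $\binom{2h}j4^{-2h}$. The other arms of $S$ add independent noise with the same law under both instances, so

$$KL_S(\theta,\theta^I)\le\rho^2\,4^{2h}\sum_j\binom{2h}j\le2^{2h+4}W^{4h}\le(2W)^{4h}\le\varepsilon.$$

*Case 2: $S=[k+1]\setminus\{i\}$ with $i\in I$.* Let $P$ and $P''$ be the laws of the total under $\theta$ and $\theta^I$. Let $P'$ be its law when only the remaining arm of $I$ is moved. By Claim A.1, $KL(P,P')\le144\Delta^2/k$.

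Consider a high pair with mean $p$. Its polynomials $e_1$ and $e_2$ change by $a+a'$ and $p(a+a')+aa'$. By (9) and $\Delta\le k^{-8}$, both changes are at most $k^{-5}\Delta$ in absolute value. The sum of the pair takes its three values with probabilities $1-e_1+e_2$, $e_1-2e_2$ and $e_2$, each at least $\frac1{16}$. So the ratio of each old probability to the new one lies within $1\pm48k^{-5}\Delta$.

There are fewer than $k/2$ high pairs, hence $|P'/P''-1|\le48k^{-4}\Delta\le\Delta/k$. Claim A.2 gives

$$KL_S(\theta,\theta^I)\le300\Delta^2/k.$$

*Case 3: $S$ omits a high arm or contains an arm of mean $\frac14$.* By (8), and since $\frac14\ge8k^5\Delta$, we have $\mathrm{gap}(S)\ge8k^5\Delta$. Revealing the individual rewards can only increase the divergence. By (9), each arm contributes at most $\frac{16}3(k\Delta)^2$. Thus

$$KL_S(\theta,\theta^I)\le6k^3\Delta^2\le\frac\Delta{gk}\,\mathrm{gap}(S).$$

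The claim is now proved for subsets in Case 3. Any other subset is obtained from $[k+1]$ by deleting a low arm or arm $k+1$. It is in Case 2 for at most one $I$, and in Case 1 for the rest. If Case 2 occurs, then $\mathrm{gap}(S)=\Delta$, and that term contributes at most $\frac3g\cdot\frac{300\Delta^2}k$ to the average. ∎

#### Conclusion

Averaging the last inequality of Lemma 1 over the instances $\theta^I$ gives

$$\frac M\beta+\frac{900\Delta}{gk}R\ge\frac L2.$$

If $R\le\frac{gk}{3600\Delta}L$, then $M\ge\beta L/4$. ∎

### A.5 Proof of Theorem 10(a) (Verification)

Let $V$ be the set of the $h$ distinct optimal means of $\theta$, and let $\Gamma$ be the least distance between them. By (8), $4\Delta\le\Gamma\le1$. Put $Q(x)=\prod_{v\in V}(x-v)$, and let $\theta'$ denote the true, unknown instance.

The algorithm runs the following $n$ tests.

| Quantity $y(\theta')$ | Tolerance $\tau$ | Subsets played |
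|---|---|---|
| $\sum_{i\le k}Q(\theta'_i)^2$ | $(\Delta/4)^{2h}$ | $S^*$ |
| $\theta'_k-\theta'_j$, for $j>k$ | $\Delta_j/2$ | $S^*$ and $[k-1]\cup\{j\}$ |
| $\theta'_i-\theta'_{k+1}$, for $i<k$ | $\max\{\Delta_i,\Gamma\}/2$ | $S^*$ and $[k+1]\setminus\{i\}$ |

Each test estimates its quantity to within $\tau/4$, with error probability $\delta/(2n)$. It passes if the estimate is within $\tau/2$ of $y(\theta)$. If all tests pass, the algorithm returns $S^*$. Otherwise it runs Swap-SAR$(1,\delta/2)$.

**Correctness.** Suppose that all estimates are accurate and all tests pass. Then $|y(\theta')-y(\theta)|<\tau$ for every test. We show that $S^*$ is optimal under $\theta'$.

The first quantity vanishes at $\theta$. Hence for each $i\le k$ there is $v_i\in V$ with $|\theta'_i-v_i|<\Delta/4$. The second row gives $\theta'_j<\theta'_k-\Delta/2$ for all $j>k$, and also $\theta'_{k+1}>\theta'_k-3\Delta/2$. The third row gives $\theta'_i>\theta'_{k+1}-\Gamma/2$ for $i<k$. Together these imply

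$$v_i>v_k-\Gamma/2-2\Delta\ge v_k-\Gamma.$$

Distinct points of $V$ are at least $\Gamma$ apart, so $v_i\ge v_k$. Therefore $\theta'_i>\theta'_k-\Delta/2>\theta'_j$ for all $i\le k<j$. The total error probability is at most $\delta$.

**Cost.** When $\theta'=\theta$, all tests pass with probability at least $1-\delta/2$.

By Newton's identities, the first quantity is a polynomial in the elementary symmetric polynomials $e_1,\dots,e_k$ of $\theta'_1,\dots,\theta'_k$. Its degree and coefficients are bounded in terms of $k$, so it is $C_k$-Lipschitz on $[0,2^k]^k$. By (2), each $e_j$ is the mean of the observable $\binom rj\in[0,2^k]$. By Hoeffding's inequality, $C_k\Delta^{-4h}\log\frac n\delta$ plays of $S^*$ suffice. They incur no regret.

Every other test takes $O(k\tau^{-2}\log\frac n\delta)$ rounds. Since $n\le1/\Delta$, their total is $O(k\Delta^{-3}\log\frac n\delta)$, which is absorbed in the previous bound. The sub-optimal subsets they play have gaps $\Delta_j$ and $\Delta_i$. So the regret is $O\big(k(G_-+k/\Gamma)\log\frac n\delta\big)$. Finally, $G_-\le1/\Delta+4n\le5/\Delta$, and $k/\Gamma\le1/\Delta$ by (8). ∎

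**Remark 3.** To learn the guess, play each of $n$ subsets with linearly independent indicator vectors $\lceil\sqrt L\rceil$ times, and solve for the means. Group the sorted estimates by joining neighbours at distance at most $L^{-1/5}$, and replace each group by its average. Run the tests for this guess if it is a Bernoulli instance with $4\Delta\le\Gamma\le1$, and run Swap-SAR otherwise. The correctness proof applies to any such guess. On the instance above, as $\delta\to0$, with probability tending to 1 the guess has the same order and ties as $\theta$ and is within $o(1)$ of it. The tests then pass, because they have a slack of $\tau/4$.

### A.6 Proof of Theorem 11 (The Exponent $2k$)

We use the following consequence of Ostrowski's theorem on the continuity of roots (Ostrowski, 1960, Appendix A). There is a constant $A_k\ge1$ with this property. If two monic polynomials of degree $k$ have all their roots in $[0,1]$, and their coefficients differ by at most $\epsilon$, then their roots can be matched to within $A_k\epsilon^{1/k}$.

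For small $\delta$, Swap-SAR$(1,\delta)$ achieves $\big(O(knL/\Delta^2),\,C_0knL/\Delta\big)$ for a universal $C_0\ge1$. So we may assume $R\le C_0knL/\Delta$. The weights of Lemma 1 then satisfy $\sum_{S\ne S^*}w_S\le C_0knL/\Delta^2$. Define

$$\xi=\frac\Delta{16k\sqrt{C_0kn}},\qquad\zeta=\Big(\frac\xi{2A_k}\Big)^{2k}.$$

Let $N_{S^*}=\lceil6L/\zeta\rceil$, and let $N_S=\lceil48w_S+\sqrt L\rceil$ for $S\ne S^*$. Then $\sum_SN_S\le C_{n,k}\Delta^{-2k}L$. By Lemma 9, $R\ge L/32$, so $\sum_SN_S\,\mathrm{gap}(S)\le49R$ for small $\delta$.

**Claim A.4.** *Every Bernoulli instance $\theta'$ with a different optimal subset satisfies $\sum_SN_SKL_S(\theta,\theta')\ge6L$.*

*Proof.* This is clear if $KL_{S^*}(\theta,\theta')\ge\zeta$. Otherwise, by Pinsker's inequality and (2), the elementary symmetric polynomials of $(\theta_i)_{i\le k}$ and $(\theta'_i)_{i\le k}$ differ by at most $2^k\sqrt\zeta$. By Ostrowski's theorem, the two multisets can be matched to within $\xi$.

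Some $j>k$ has $\theta'_j>\min_{i\le k}\theta'_i\ge\theta_k-\xi$. Form $\theta''$ from $\theta'$ by replacing the first $k$ coordinates with their matched values, and replacing $\theta'_j$ with $\max\{\theta'_j,\theta_k\}$. Then $S^*$ is not the unique optimum of $\theta''$, and $KL_{S^*}(\theta,\theta'')=0$.

Each changed coordinate has moved by at most $\xi$, to a value in $[\frac14,\frac34]$. So for every $S$, the ratio of the laws of its total under $\theta'$ and $\theta''$ lies within $1\pm8k\xi$. Lemma 1 and Claim A.2 give

$$\frac L2\le\sum_{S\ne S^*}w_SKL_S(\theta,\theta'')\le2\sum_{S\ne S^*}w_SKL_S(\theta,\theta')+(8k\xi)^2\,\frac{C_0knL}{\Delta^2}.$$

The last term equals $L/4$. Hence $\sum_{S\ne S^*}w_SKL_S(\theta,\theta')\ge L/8$, and the claim follows. ∎

Choose $0<\eta\le\frac12$, depending only on $n$, $k$ and $\Delta$, such that $2k\eta\sum_SN_S\le L$. Let $P_S$ be the law of the total of $S$ under $\theta$. The algorithm plays each $S$ exactly $N_S$ times. It returns $S^*$ if every empirical law satisfies $\hat P_S\ge(1-\eta)P_S$ pointwise. Otherwise it runs Swap-SAR$(1,\delta/2)$.

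Every $N_S$ tends to infinity as $\delta\to0$, so under $\theta$ the test passes with probability tending to 1. The algorithm therefore achieves the stated pair.

It remains to check that it is PAC. Let $\theta'$ be an instance with a different optimal subset, with laws $P'_S$. Pointwise, $\log(P_S/P'_S)\ge\log P_S\ge-2k$. When the test passes, $\hat P_S-(1-\eta)P_S$ is a nonnegative measure of mass $\eta$. By Claim A.4, the log-likelihood ratio of $\theta$ to $\theta'$ is then at least

$$(1-\eta)\sum_SN_SKL_S(\theta,\theta')-2k\eta\sum_SN_S\ge2L.$$

So under $\theta'$ the test passes with probability at most $e^{-2L}=16\delta^2$, which is at most $\delta/2$ for small $\delta$. ∎

### A.7 Proof of Corollary 12 (Fixed Horizon)

For the upper bound, run the tests of Appendix A.5 with $\delta=1/(kT)$. If they pass, play $S^*$ until the end. Otherwise run a linear bandit algorithm with worst-case regret at most $C_{n,k}\sqrt T\log T$ (Abbasi-Yadkori et al., 2011). The length of the tests is logarithmic in $T$ and does not depend on the true instance, so this policy is safe for large $T$. On $\theta$ its expected regret is $O(\frac k\Delta\log(nkT))+1$.

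For the lower bound, fix a safe policy and let $R$ be its expected regret on $\theta$. Let $E$ be the event that it plays $S^*$ at least $T/2$ times. Let $K_I$ be the divergence between the laws of its history under $\theta$ and under $\theta^I$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that

$$\Pr\nolimits_\theta[E^c]+\Pr\nolimits_{\theta^I}[E]\ge\tfrac12e^{-K_I}.$$

Each of these two events forces regret at least $T\Delta/2$ in its instance. Since the policy is safe, $2T^{3/4}\ge\frac{T\Delta}4e^{-K_I}$, that is, $K_I\ge\log(T^{1/4}\Delta/8)$. Average over $I$, and apply the chain rule and Claim A.3:

$$\frac T\beta+\frac{900\Delta}{gk}R\ge\log\frac{T^{1/4}\Delta}8.$$

In the stated range $T\le\beta$, and the right side is at least $1+\frac18\log T$. As $g\ge k/2$, this gives $R=\Omega(\frac{k^2}\Delta\log T)$. ∎
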